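# A SHORT CONVERGENCE PROOF FOR THE MULTI-BLOCK PROXIMAL ALTERNATING DIRECTION METHOD WITH QUADRATIC COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Liu, Xu, Sun and Han for their proximal alternating direction method (PADM). The method solves linearly constrained problems whose objective consists of closed convex block terms and a convex quadratic coupling term. As in their theorem, we assume that a primal-dual solution exists and that the proximal matrices and the matrix defining the step size are positive definite. The proof covers any number of blocks. It rests on one inequality, which gives both the contraction of the iterates and the optimality of their cluster points. Neither maximal monotonicity nor a passage to the limit in the optimality conditions is needed.

*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 65K05.

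*Key words and phrases.* Proximal alternating direction method, quadratic coupling, prediction-correction, residual map, Fejér monotonicity.

## 1. Introduction.

The subject of this paper is the convex program

$$
\begin{aligned}
\min_{x\in\mathbb R^d}\quad&\sum_{i=1}^N\theta_i(x_i)+\frac12x^THx+g^Tx\\
\text{s.t.}\quad&Ax:=\sum_{i=1}^NA_ix_i=b,\qquad x_i\in\mathcal X_i,\quad i=1,\dots,N.
\end{aligned}
\tag{1}
$$

The variable $x$ has blocks $x_i\in\mathbb R^{d_i}$, and $b\in\mathbb R^m$. The functions $\theta_i:\mathbb R^{d_i}\to(-\infty,+\infty]$ and the sets $\mathcal X_i$ are closed and convex, and $H$ is symmetric positive semidefinite.

For two blocks, Chen, Li, Liu and Ye [4] analyzed the convergence of the proximal alternating direction method of multipliers (ADMM) on such problems. For three blocks, the direct extension of ADMM can diverge even when $H=0$ [3]. One remedy is to treat the ADMM sweep as a prediction and then correct it; see [7, 8]. Building on [13], Liu, Xu, Sun and Han [10] designed a method of this type for (1), called PADM. Their main result [10, Theorem 3.4] is that the iterates converge to a primal-dual solution, provided that one exists and that the matrices $Q$ and $S$ of Section 2 are positive definite. Their proof is written for $N=3$. It passes through two lemmas, a contraction theorem and a corollary, and then takes limits in a system of variational inequalities.

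The shortest earlier argument that we know comes from operator splitting. PADM is an instance of the asymmetric forward-backward-adjoint method of Latafat and Patrinos (see Remark 3.1), so their Theorem 3.1 in [9] applies. That proof, like the one in [10], has two separate parts. First, the predictor is compared with a solution to obtain a contraction. Second, one returns to the optimality conditions to show that cluster points are solutions. In [9] the second part uses an auxiliary sequence in the graph of the optimality operator, the maximal monotonicity of that operator, and the closedness of its graph. The general frameworks of Giselsson [5] and of Bùi and Combettes [2] proceed in the same way.

Our proof removes the second part without lengthening the first. We compare the predictors of two *arbitrary* points, which takes the same algebra as comparing a predictor with a solution. When the second point is a solution, the resulting inequality gives the contraction. When it is a cluster point, the same inequality shows that this point is a solution.

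The ingredients have precedents. Our inequality (8) appears for two consecutive iterates in the proof of [9, Theorem 3.2], where it is used for convergence rates after convergence has been proved. For $H=0$ it is also a case of [2, Proposition 3.10(iii)] and [14, Lemma 2.2(i)]. Correction along a transposed matrix times a residual, and the use of that residual to recognize solutions, go back to the projection methods of He [6] and of Solodov and Tseng [12]. The concluding argument is the classical one for proximal point and Krasnosel'skiĭ–Mann iterations; see [11] and [1, Chapter 5]. Our contribution is the observation that (8) alone carries the whole convergence proof for PADM.

Section 2 recalls the method, and Section 3 contains the proof. Section 4 shows by an example that the condition on $S$ cannot be weakened to semidefiniteness. Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|z\|_G^2=z^TGz$ for symmetric positive semidefinite $G$.

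## 2. The proximal alternating direction method.

Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere, and put $f(x)=\sum_if_i(x_i)$. For $\beta>0$, the augmented Lagrangian of (1) is $f(x)+q(x,\lambda)$, where

$$
q(x,\lambda):=\frac12x^THx+g^Tx-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2 .
$$

For $\omega=(x,\lambda)\in\mathbb R^{d+m}$, define

$$
T(\omega):=\begin{pmatrix}\partial f(x)+Hx+g-A^T\lambda\\ Ax-b\end{pmatrix},
\qquad W^*:=\{\omega\mid 0\in T(\omega)\}.
\tag{2}
$$

Thus $W^*$ is the set of primal-dual solutions, that is, of pairs consisting of a solution of (1) and a Lagrange multiplier.

Let $Q=\operatorname{diag}(Q_1,\dots,Q_N)$ with symmetric $Q_i\in\mathbb R^{d_i\times d_i}$. Let $U$ be the strictly upper block triangular part of the Hessian $\nabla_x^2q=H+\beta A^TA$. Set

$$
\begin{gathered}
K:=\begin{pmatrix}Q-U&0\\0&\frac1\beta I\end{pmatrix},\qquad
B:=\begin{pmatrix}H&0\\0&0\end{pmatrix},\\[4pt]
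S_0:=K+B,\qquad S:=\frac{S_0+S_0^T}{2},\qquad M:=S_0^T+B .
\end{gathered}
\tag{3}
$$

**Algorithm 1** (PADM [10]). Start from any $\omega_0\in\mathbb R^{d+m}$, and repeat the following steps for $k=0,1,\dots$

**Step 1** (prediction step). The predictor $\tilde\omega=(\tilde x,\tilde\lambda)$ of a point $\omega=(x,\lambda)$ is given by

$$
\begin{aligned}
\tilde x_i&:=\arg\min_y\Big\{f_i(y)+q(\tilde x_1,\dots,\tilde x_{i-1},y,x_{i+1},\dots,x_N,\lambda)+\tfrac12\|y-x_i\|_{Q_i}^2\Big\},\quad i=1,\dots,N,\\
\tilde\lambda&:=\lambda-\beta(A\tilde x-b).
\end{aligned}
\tag{4}
$$

The residual of $\omega$ is $r(\omega):=\omega-\tilde\omega$. Compute $r_k:=r(\omega_k)$.

**Step 2** (correction step). If $r_k=0$, put $\omega_{k+1}:=\omega_k$. Otherwise put

$$
\omega_{k+1}:=\omega_k-\alpha_kM^Tr_k,\qquad \alpha_k:=\frac{\|r_k\|_S^2}{\|M^Tr_k\|^2}.
\tag{5}
$$

**Remark 2.1.** We have stated the method in the form used in the analysis of [10]. The subproblems (4) are those whose optimality conditions are [10, (17)], and $M$ is the matrix of the identity [10, (24)], with the multiplier blocks written out. The condition $0\in T(\omega^*)$ is [10, (18)] with the set constraints absorbed into $f$. This avoids assuming a subdifferential sum rule for $\theta_i$ and the indicator of $\mathcal X_i$.

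**Remark 2.2.** The standing choice in [10, Section 2] is that $Q$ and $S$ are positive definite. This holds, for instance, if $Q=\tau I$ with $\tau>\|U\|$.

## 3. Convergence of $N$-block PADM.

We work under the hypotheses of [10], with $N$ arbitrary.

**Assumption 3.1.**

1. The functions $\theta_i$ and the sets $\mathcal X_i$ are closed and convex, and $H$ is symmetric positive semidefinite.
2. $W^*\neq\emptyset$. In particular, each $f_i$ is proper.
3. $\beta>0$, and $Q$ and $S$ are positive definite.

Two textbook facts about a closed proper convex function $h$ will be used (see [1]). First, if $p$ is a quadratic function with positive definite Hessian, then $h+p$ has a unique minimizer $y$, characterized by $-\nabla p(y)\in\partial h(y)$. In particular, (4) defines $r(\omega)$ for every $\omega\in\mathbb R^{d+m}$. Second, $(y-y')^T(\xi-\xi')\ge0$ whenever $\xi\in\partial h(y)$ and $\xi'\in\partial h(y')$, as one sees by adding the two subgradient inequalities.

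**Lemma 3.1.** *Under Assumption 3.1, a point $\tilde\omega$ is the predictor of $\omega$ if and only if*

$$
K(\omega-\tilde\omega)\in T(\tilde\omega).
\tag{6}
$$

*Consequently, for all $\omega,\omega'\in\mathbb R^{d+m}$,*

$$
r(\omega)=0\iff\omega\in W^*,
\tag{7}
$$

$$
\|r(\omega)-r(\omega')\|_S^2\le(\omega-\omega')^TM^T\big(r(\omega)-r(\omega')\big).
\tag{8}
$$

**Proof.** At $y=\tilde x_i$, the primal argument of $q$ in (4) differs from $\tilde x$ only in the blocks $j>i$. The gradient of the quadratic part of the $i$-th subproblem is therefore the $i$-th block of $\nabla_xq(\tilde x,\lambda)+(U-Q)(x-\tilde x)$. Since $f$ is separable, (4) is equivalent to

$$
(Q-U)(x-\tilde x)\in\partial f(\tilde x)+\nabla_xq(\tilde x,\lambda),\qquad
\tfrac1\beta(\lambda-\tilde\lambda)=A\tilde x-b .
$$

Given the second relation, $\nabla_xq(\tilde x,\lambda)=H\tilde x+g-A^T\tilde\lambda$. This proves the characterization (6), and taking $\tilde\omega=\omega$ in it gives (7).

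Now put $u=\omega-\omega'$ and $e=r(\omega)-r(\omega')$, so that $\tilde\omega-\tilde\omega'=u-e$. Subtract the inclusions (6) for $\omega$ and $\omega'$, and take the inner product with $u-e$. The terms containing $A$ cancel and the subgradient term is nonnegative, so $(u-e)^TKe\ge(u-e)^TB(u-e)$. By (3), this says

$$
0\le(u-e)^T(S_0e-Bu)=u^TM^Te-\|e\|_S^2-\|u\|_B^2 ,
$$

and (8) follows. $\square$

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 1 is well defined for every $\omega_0$, and $\{\omega_k\}$ converges to a point of $W^*$.*

**Proof.** Let $\omega^*$ be any point of $W^*$. By (7) and (8),

$$
(\omega_k-\omega^*)^TM^Tr_k\ge\|r_k\|_S^2 .
$$

If $r_k\ne0$, this shows that $M^Tr_k\neq0$. So $\alpha_k$ is defined, and $\alpha_k\ge c:=\sigma/\|M\|^2>0$, where $\sigma$ is the smallest eigenvalue of $S$. From (5) we then obtain

$$
\begin{aligned}
\|\omega_{k+1}-\omega^*\|^2
&\le\|\omega_k-\omega^*\|^2-2\alpha_k\|r_k\|_S^2+\alpha_k^2\|M^Tr_k\|^2\\
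&\le\|\omega_k-\omega^*\|^2-c\|r_k\|_S^2 .
\end{aligned}
\tag{9}
$$

The final bound also holds when $r_k=0$. Hence $\{\omega_k\}$ is bounded, and summing (9) gives $r_k\to0$.

Let $\bar\omega$ be the limit of a convergent subsequence of $\{\omega_k\}$. By (8) again,

$$
\|r_k-r(\bar\omega)\|_S^2\le(\omega_k-\bar\omega)^TM^T\big(r_k-r(\bar\omega)\big).
$$

Along the subsequence this yields $\|r(\bar\omega)\|_S^2\le0$, so $\bar\omega\in W^*$ by (7). We may therefore take $\omega^*=\bar\omega$ in (9). The sequence $\|\omega_k-\bar\omega\|$ is nonincreasing and has a subsequence tending to zero, so $\omega_k\to\bar\omega$. $\square$

For $N=3$ this is [10, Theorem 3.4]. Since $r_k\to0$, the predictors converge to the same limit.

**Remark 3.1.** The following identification was mentioned in Section 1 and is not used in the proof. In [9, Algorithm 1], take $T-B$ as the maximally monotone operator, $B$ as the linear operator and $S_0$ as the asymmetric preconditioner. Use no cocoercive term, the Euclidean metric and relaxation parameter $1$. The first step of that algorithm is then $\tilde\omega=(K+T)^{-1}K\omega$, which is (6), and its remaining steps are (5). Deducing Theorem 3.2 from [9] thus still requires (6), and also requires the maximal monotonicity of $T-B$. The theorem of [9] is more general than ours, as it allows a cocoercive term and gives weak convergence in Hilbert spaces.

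## 4. An example.

Positive definiteness of $Q$ alone does not suffice in Theorem 3.2, even if $S$ is positive semidefinite.

**Example 1. A singular matrix $S$.** Consider

$$
\min\ \tfrac12(x_1^2+x_2^2+x_3^2)\qquad\text{s.t.}\quad x_1+x_2+x_3=0,
$$

with $\theta_i(t)=t^2/2$, $\mathcal X_i=\mathbb R$, $H=0$ and $g=0$. Then $W^*=\{0\}$. Choose $\beta=1$ and $Q=I$, so that $M^T=K$ and

$$
\|\omega\|_S^2=\frac12\sum_{i<j}(x_i-x_j)^2+\lambda^2 .
$$

Let $\omega_0=(0,1,2,0)$ and $\tilde\omega_0=(-1,0,1,0)$. Then

$$
K(\omega_0-\tilde\omega_0)=(-1,0,1,0)\in T(\tilde\omega_0).
$$

The proof of (6) did not use the condition on $S$, so $\tilde\omega_0$ is the predictor of $\omega_0$. Thus $r_0=(1,1,1,0)$, with $\|r_0\|_S=0$ and $M^Tr_0\ne0$. It follows that $\alpha_0=0$, and the method stays at the infeasible point $\omega_0$ forever.

## 5. Conclusion.

Under the hypotheses of [10], the residual of the PADM sweep vanishes exactly at the primal-dual solutions and satisfies the two-point inequality (8). Applying that inequality at a solution and at a cluster point proves convergence for any number of blocks. The limit argument in the optimality conditions, which forms a separate part of the earlier proofs, is thereby removed.

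## References

Numbered statements in [2], [9] and [14] refer to the arXiv versions.

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[2] M. N. Bùi and P. L. Combettes, Warped proximal iterations for monotone inclusions, *J. Math. Anal. Appl.*, **491** (2020), 124315. arXiv:1908.07077.

[3] C. Chen, B. He, Y. Ye and X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.*, **155** (2016), 57–79.

[4] C. Chen, M. Li, X. Liu and Y. Ye, Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: Convergence analysis and insights, *Math. Program.*, **173** (2019), 37–77.

[5] P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.*, **31** (2021), 2199–2226. arXiv:1908.07449.

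[6] B. He, A new method for a class of linear variational inequalities, *Math. Program.*, **66** (1994), 137–144.

[7] B. He, M. Tao and X. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, *SIAM J. Optim.*, **22** (2012), 313–340.

[8] B. He and X. Yuan, On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization, arXiv:2204.11522, 2022.

[9] P. Latafat and P. Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, *Comput. Optim. Appl.*, **68** (2017), 57–93. arXiv:1602.08729.

[10] F. Liu, L. Xu, Y. Sun and D. Han, A proximal alternating direction method for multi-block coupled convex optimization, *J. Ind. Manag. Optim.*, **15** (2019), 723–737.

[11] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877–898.

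[12] M. V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, **34** (1996), 1814–1830.

[13] L. Xu and D. Han, A proximal alternating direction method for weakly coupled variational inequalities, *Pac. J. Optim.*, **9** (2013), 155–166.

[14] F. Xue, On the metric resolvent: Nonexpansiveness, convergence rates and applications, arXiv:2108.06502, 2021.
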